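# Sparse categorical causal discovery with data missing at random: one dropout occasion is tractable, two are cryptographically hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple imputation is justified when values are missing at random (MAR), but it is difficult to combine with causal discovery when there are many variables. We ask whether a better procedure could remove this difficulty. We consider $K$ categorical variables that follow a causal graph of bounded degree, with probabilities bounded away from zero and a restricted form of strong faithfulness. The probability of a complete record is also bounded away from zero. In this setting, $O(K\log K)$ records determine the equivalence class of the graph under any MAR mechanism. We show that finding it can nevertheless be infeasible. If one-way functions secure against polynomial-size circuits exist, then no polynomial-time procedure can guarantee fewer than $K/4$ edge errors, from any polynomial number of records. This holds with only two dropout occasions, with 99% complete records, and when the true graph is known up to a single edge. Both structural features of the example are necessary. We give polynomial-time algorithms for one dropout occasion, and for any number of occasions when no variable is recorded at an earlier stage than one of its causes.

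**Keywords:** causal discovery, computational complexity, dropout, missing at random, multiple imputation, PC-algorithm

## 1 Introduction

For faithful causal graphs of bounded degree, the PC-algorithm runs in polynomial time (Spirtes et al., 2000) and, under a strong form of faithfulness, is consistent in high dimensions (Kalisch and Bühlmann, 2007). Its conditional independence tests can be adapted to incomplete data by test-wise deletion (Strobl et al., 2018; Tu et al., 2019), by weighting (Gain and Shpitser, 2018) or by imputation (Witte et al., 2021). Robinson and Lall (2026) give a more recent test.

Witte, Foraita and Didelez (2021) compare test-wise deletion with multiple imputation. The first needs conditions on the missingness graph, while the second relies on MAR. They point out that imputation models become unmanageable as the number of variables grows. They propose a hybrid procedure that restricts each imputation model to an estimated Markov blanket, and name the selection of imputation models as a problem for future work. One might hope that a good selection rule would give a procedure that is both computationally efficient and valid under MAR.

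In this paper, we show that no such procedure exists, under a standard cryptographic assumption. We also locate the boundary. With one pattern of incomplete records the problem can be solved in polynomial time, and with two nested patterns it cannot.

Earlier hardness results concern different settings. Large-sample structure learning is NP-hard when the distribution need not be faithful to a graph on the observed variables (Chickering et al., 2004). Sparse faithful models remain tractable given an independence oracle, even with latent variables (Claassen et al., 2013). Inference in a given network is hard (Cooper, 1990). The closest result to ours is that of Bogdanov et al. (2008), who show that bounded-degree Markov random fields can be hard to distinguish when some nodes are *never* observed. In our example almost all records are complete, so a circuit cannot simply be kept out of sight.

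Verchand et al. (2026) and Caramanis et al. (2026) prove computational and statistical lower bounds for estimation with data missing *not* at random. Under MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain convergence rates for likelihood methods, while Robins and Ritov (1997) show that the mechanism cannot be ignored in nonparametric models with high-dimensional covariates. We are not aware of an earlier computational lower bound for discovering a sparse faithful graph under MAR, or of the polynomial-time guarantee for one dropout occasion.

### 1.1 Motivating example: dropout in a cohort study

Consider a cohort examined in three stages. All participants provide baseline data. Some leave before the second stage and others before the third, depending only on what has already been recorded. This is the textbook case of MAR.

The order of recording need not be the causal order. A late questionnaire may ask about early life, or a stored blood sample may be analysed years after it was taken. The baseline data then contain effects of variables that are missing for those who left. We show that this is enough to make causal discovery intractable in the worst case.

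### 1.2 Outline

Section 2 defines the class of causal models, and Section 3 the missingness mechanisms. Section 4 presents the lower bound, its consequences for test-wise deletion and multiple imputation, and the tractable cases. Section 5 discusses limitations. Proofs are given in Appendices A–C.

## 2 Background on causal discovery

Let $\mathbf V$ consist of $K$ variables with $q$ categories each. The target is the completed partially directed acyclic graph (CPDAG), which represents the Markov equivalence class of the causal DAG $\mathcal D$. The *structural Hamming distance* between two graphs counts the pairs of nodes whose edges differ in presence or orientation. A path $X-Z-Y$ is *unshielded* if $X$ and $Y$ are not adjacent. We write $I(X;Y\mid\mathbf S)$ for conditional mutual information, the population quantity behind the $G^2$-test.

**Definition 1 (Sparse, strongly faithful networks).** *The class $\mathcal B=\mathcal B(d,q,\eta,\lambda)$ consists of the distributions $P$ that are Markov and faithful to a DAG $\mathcal D$ such that:*

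- *(B1) every node is adjacent to at most $d$ others;*
- *(B2) every conditional probability of a node given its parents is at least $\eta$;*
- *(B3) for $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$ with $|\mathbf S|\le d$, we have $I(X;Y\mid\mathbf S)\ge\lambda$ whenever $X$ and $Y$ are adjacent, or there is an unshielded path $X-Z-Y$ on which $Z$ is a collider in $\mathbf S$ or a non-collider outside $\mathbf S$.*

Condition (B3) is a quantitative version of adjacency and orientation faithfulness (Ramsey et al., 2006; Uhler et al., 2013). The parameters $d,q,\eta,\lambda$ are positive, known and fixed as $K$ grows.

By *PC* we mean the PC-algorithm with conditioning sets of size at most $d$, which accepts independence when the estimated mutual information is below $\lambda/2$.

## 3 Missingness mechanisms and missingness patterns

The *pattern* of a record is its set $\mathbf O\subseteq\mathbf V$ of observed variables. A mechanism specifies the probabilities $g(\mathbf O\mid\mathbf v)$. It is *MAR* if $g(\mathbf O\mid\mathbf v)$ depends on $\mathbf v$ only through $\mathbf v_{\mathbf O}$, and *missing completely at random* (MCAR) if it does not depend on $\mathbf v$ (Rubin, 1976). Records are independent and identically distributed. Throughout we assume, for a known $\varepsilon\in(0,1)$, that

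$$g(\mathbf V\mid\mathbf v)\ge1-\varepsilon\quad\text{for all }\mathbf v. \tag{1}$$

A study with $J$ *dropout occasions* has possible patterns $\mathbf O_1\subset\dots\subset\mathbf O_J\subset\mathbf V$. The analyst knows these sets, but not $g$.

The next proposition follows from standard arguments (Appendix A). It shows that the obstacle in Section 4 is neither a lack of identification nor a lack of data.

**Proposition 2.** *Let $P\in\mathcal B$ and assume (1). The CPDAG is recovered with probability at least $0.9$*

*(a) under MCAR, by test-wise-deletion PC, from $O(\log K)$ records and in polynomial time;*

*(b) under MAR, by an exhaustive likelihood search, from $O(K\log K)$ records.*

## 4 The limits of test-wise deletion and multiple imputation

### 4.1 Two dropout occasions

We begin with the mechanism on which the lower bound rests.

**Illustration 3.** Let $B$, $F$ and $Y$ take values $\pm1$. Let $B$ be fair, and let $\mathbf A$ be a block of variables that determines $B$. Let $F$ be independent of $(B,\mathbf A)$ with mean $\kappa\ge1/2$, and put $T=BF$. Set $a=\varepsilon/4$ and $\beta=a/5$. Under hypothesis $b\in\{0,1\}$, let

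$$P_b(Y=y\mid\text{all other variables})=(1+b\beta Ty)/2 .$$

Thus the edge $T\to Y$ is present only if $b=1$. The patterns are $\mathbf O_1=(\mathbf A,Y)$, $\mathbf O_2=(\mathbf A,Y,T)$ and $\mathbf V$. The MCAR mechanism $g_0$ gives them probabilities $a$, $a$ and $1-2a$. The mechanism $g_1$ is

$$g_1(\mathbf O_1\mid\cdot)=1-(1-a)\frac{1-\beta BY/\kappa}{1-\beta^2},\qquad g_1(\mathbf V\mid\cdot)=\frac{1-2a}{1+\beta TY}, \tag{2}$$

with the remaining probability on $\mathbf O_2$. The two expressions differ from $a$ and $1-2a$ by at most $3\beta$ and $2\beta$. Hence $g_1$ is a mechanism satisfying (1). It is MAR because $B$ is a function of $\mathbf A$.

The complete records have the same distribution under both hypotheses, since

$$P_1(\mathbf v)\,g_1(\mathbf V\mid\mathbf v)=(1-2a)P_0(\mathbf v). \tag{3}$$

Further, $\mathrm E(B\mid T,Y)=\kappa T$, so under $b=1$,

$$\Pr(T=t,\ Y=y,\ T\text{ observed})=\frac{1+\beta ty}{4}\,(1-a)\,\frac{1-\beta ty}{1-\beta^2}=\frac{1-a}{4},$$

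exactly as under $b=0$. By subtraction, the joint distribution of the pattern and the observed values among $(T,Y)$ does not depend on $b$.

The hypotheses therefore differ only in how $B$ is distributed among the incomplete records. To tell them apart, the analyst must read $B$ from $\mathbf A$. We let $\mathbf A$ be a cryptographic commitment to $B$, which determines $B$ but does not reveal it to any efficient algorithm. The main work is to produce such a commitment inside the class $\mathcal B$, where every node is noisy and has few neighbours.

Below, a *one-way function* is a polynomial-time function that no family of polynomial-size circuits inverts with non-negligible probability.

**Theorem 4.** *Fix $\varepsilon,\gamma\in(0,1)$. Let $d=6$, $q=4$, $\eta=10^{-4}$ and $\lambda=c\varepsilon^2$, where $c>0$ is an absolute constant. For all large $K$ there are instances $(P_0,g_0)$ and $(P_1,g_1)$ such that:*

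- *(i) $P_0,P_1\in\mathcal B$. Their DAGs differ in the single edge $T\to Y$, and their CPDAGs have structural Hamming distance at least $K/2$.*
- *(ii) $g_0$ is MCAR and $g_1$ is MAR. Both satisfy (1) and use the same two dropout occasions. At most $K^\gamma$ variables are ever missing.*

*The instances can be chosen to satisfy either of the following.*

*(a) Suppose that one-way functions exist. Then for every polynomial $p$ and all large $K$, no circuit of size $p(K)$ that receives at most $p(K)$ records has acceptance probabilities differing by more than $1/p(K)$ between the two instances. In particular, no polynomial-time procedure returns, with probability at least $2/3$ in both instances, a graph at distance less than $K/4$ from the true CPDAG.*

*(b) Without any computational assumption: for every set $\mathbf S$ of at most $K^{\gamma/5}$ variables, the joint distribution of the pattern and the observed part of $\mathbf S$ differs between the instances by at most $\exp(-K^{\gamma/6})$ in total variation.*

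A proof is given in Appendix B. The circuit in (a) may depend on both instances, so the analyst may know everything except which of the two generated the data.

#### 4.1.1 Consequences for multiple imputation

Part (a) covers chained equations with any polynomial-time imputation models, including random forests. It allows any rule for selecting those models, any pooling rule, and any polynomial number of imputations and iterations, provided that the whole procedure runs in polynomial time.

It also covers the hybrid procedure under ideal conditions. Suppose that its first step is replaced by the DAG of $P_1$. This graph contains every true edge, has at most one superfluous edge, and has Markov blankets of size at most 36. It is the same under both hypotheses, so supplying it does not help.

Even a single marginal test is affected. A polynomial-time test of the independence of $T$ and $Y$ that has level $\alpha$ under MCAR has power at most $\alpha+o(1)$ against $(P_1,g_1)$, although $I(T;Y)\ge\lambda$ there.

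#### 4.1.2 Consequences for test-wise deletion

In Illustration 3 with $b=1$, the variables $T$ and $Y$ are independent where $T$ is observed, and have correlation $1/5$ where it is missing. Faithful observability therefore fails, and there is no conflict with the recovery result of Witte et al. (2021).

Part (b) shows that this failure cannot be repaired locally. A test that uses the patterns and a fixed set of at most $K^{\gamma/5}$ variables behaves almost identically in the two instances, at every polynomial sample size. This holds whether it uses those variables for conditioning, for weighting or as auxiliary variables.

### 4.2 One dropout occasion, and dropout in causal order

The example uses two dropout occasions, and it has baseline variables whose parents are recorded later. Removing either feature makes the problem tractable.

**Theorem 5.** *Fix $d,q,\eta,\lambda$ and $\varepsilon\in(0,1)$. Let $P\in\mathcal B$, and let $g$ be a MAR mechanism satisfying (1). Suppose that either*

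*(a) there is only one dropout occasion, or*

*(b) there are any number of dropout occasions, and each pattern $\mathbf O_j$ contains the parents of all its members.*

*Then an algorithm that runs in time polynomial in $K$ recovers the CPDAG from $O(K^4\log K)$ records with probability at least $0.9$. The exponent of the running time depends on the fixed parameters.*

A proof is given in Appendix C. The algorithm first runs PC on polynomially many reweightings of the complete records. This yields a list that contains the true CPDAG. It then scores the candidates.

In case (a), the score is the log-likelihood after *single imputation by a constant*. It is maximised subject to agreement with the full conditional distributions of the incomplete variables, which can be estimated from the complete records. Under this constraint the bias of single imputation is the same for all candidates, up to estimation error. The maximisation is a linear programme, and no conditional distribution of a whole missing block is ever sampled.

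## 5 Conclusions

For sparse, strongly faithful categorical networks satisfying (1), MAR is enough to determine the CPDAG from a nearly linear number of records. If one-way functions exist, it is not enough to find the CPDAG in polynomial time. Guarantees for efficient imputation-based discovery therefore need a further assumption. Theorem 5 provides two such assumptions, one on the number of dropout occasions and one on the order of recording.

These are worst-case results. The mechanism $g_1$ is a complicated function of many observed values, and we do not suggest that real cohorts behave like it. The hidden edge is also weak relative to $\varepsilon$. Some such relation is unavoidable: the distribution of the complete records is within $\varepsilon$ of $P$ in total variation, so list-wise deletion succeeds once $\varepsilon$ is small enough for the given class (Lemma 6). The algorithm of Theorem 5 establishes tractability but is too slow for practical use. We have not treated Gaussian or mixed data.

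## Appendix A: Recovery without computational constraints

In all appendices, $c$ and $C$ denote positive constants that may change between occurrences. Distances between distributions are in total variation.

We repeatedly use the following consequence of (B1) and (B2). Every conditional probability of one variable, given any set of others, is at least

$$\eta_1=\eta^{d+1}. \tag{4}$$

Indeed, given all other variables it is a ratio whose numerator has at most $d+1$ factors and whose denominator is at most 1. The general case follows by averaging.

**Lemma 6.** *There is $t=t(d,q,\lambda)>0$ with the following property. If $P\in\mathcal B$, and PC is given tables within $t$ of the true margins for all sets of at most $d+2$ variables, then it returns the true CPDAG.*

*Proof.* By uniform continuity, choose $t$ so that all mutual informations are accurate to less than $\lambda/2$. By (B3), no true edge is removed. Two non-adjacent nodes are separated by the parents of one of them, and these remain among its neighbours, so the skeleton is correct. By (B3), a separating set recorded for an unshielded path $X-Z-Y$ contains $Z$ exactly when $Z$ is a non-collider. The rules of Meek (1995a) then give the CPDAG. ∎

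**Proof of Proposition 2.** Part (a) follows from Lemma 6, Hoeffding's inequality and a union bound.

For (b), group the members of $\mathcal B$ by their DAG and by their conditional probabilities rounded to multiples of $K^{-3}$. Choose one representative from each of the $\exp\{O(K\log K)\}$ groups. Return the CPDAG of the representative $Q$ that maximises $\prod_iQ(\mathbf v_{i,\mathbf O_i})$.

The true $P$ is within $O(K^{-2})$ of its representative $P'$. With $n=O(K\log K)$ records, we may thus assume at a cost of $o(1)$ that they come from $(P',g)$. If $Q$ has a different CPDAG, it is at distance more than $t$ from $P'$, by Lemma 6. Under MAR, $g$ can be combined with either distribution, and

$$\mathrm E\sqrt{\frac{Q(\mathbf V_{\mathbf O})}{P'(\mathbf V_{\mathbf O})}}=1-\frac12\sum_{\mathbf O,\mathbf v_{\mathbf O}}g(\mathbf O\mid\mathbf v_{\mathbf O})\Big(\sqrt{P'(\mathbf v_{\mathbf O})}-\sqrt{Q(\mathbf v_{\mathbf O})}\Big)^2\le1-\frac{(1-\varepsilon)t^2}{2}.$$

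The inequality keeps only the term $\mathbf O=\mathbf V$. By Markov's inequality, $Q$ has at least the likelihood of $P'$ with probability at most $\exp\{-n(1-\varepsilon)t^2/2\}$. A union bound completes the proof. ∎

## Appendix B: Construction of the hard instances

Each variable will be a pair of independent components with values $\pm1$. The *work bits* simulate a circuit, and the *tag bits* ensure (B3).

The simulation adapts the multiplexing construction of von Neumann (1956); see also Pippenger (1985). We need two further properties. The network must generate its own reliable random bits, and the errors in its outputs must not disclose anything about the computation.

We consider circuits with independent fair input bits, in which each gate has at most two inputs and feeds at most two gates. The outputs are distinct gates that feed no others. Any circuit takes this form after a constant-factor increase in size.

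**Lemma 7.** *Let a circuit with $N$ gates, counting inputs, have outputs $U_0,\dots,U_k\in\{\pm1\}$. Let $w$ be odd, and put $\nu=1/1000$ and $\xi=CNw^2e^{-cw}$. There is a binary Bayesian network with at most $CNw^3$ nodes, degree at most 6 and conditional probabilities at least $\nu$, with the following property.*

*It contains disjoint sets $\mathbf L_0,\dots,\mathbf L_k$, each of $w$ childless nodes with between one and three parents. It can be coupled with the circuit and with vectors $\mathbf E_0,\dots,\mathbf E_k\in\{\pm1\}^w$, independent of each other and of the circuit inputs, so that with probability at least $1-\xi$, for all $\ell$,*

$$\mathbf L_\ell=U_\ell\,\mathbf E_\ell,\quad\text{and at most }w/50\text{ entries of }\mathbf E_\ell\text{ equal }-1. \tag{5}$$

*Proof.* A *bundle* is a row of $w$ nodes. Its *error fraction* relative to a bit is the proportion of nodes that differ from that bit. Every non-root node computes a function of its parents and is then flipped independently with probability $\nu$. We choose the wiring at random and fix it at the end.

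*Restoring steps.* Draw three independent uniform permutations $\sigma_1,\sigma_2,\sigma_3$, afresh for each step. Node $i$ of the new bundle computes the majority of nodes $\sigma_1(i),\sigma_2(i),\sigma_3(i)$ of the old one. An error fraction $p$ is mapped to one with mean
$$\nu+(1-2\nu)(3p^2-2p^3),$$
which is below $1/100$ for $p\le1/20$. A transposition in one permutation changes the number of errors by at most 2, and a flip changes it by at most 1. By the Azuma–Hoeffding inequality, an error fraction of at most $1/20$ is therefore reduced to at most $1/50$, except with probability $Ce^{-cw}$.

*Inputs.* For each input, start with $w$ fair roots and apply $2000w^2$ restoring steps. Let $x_j$ be the mean of bundle $j$. As long as $|x_j|<0.96$,

$$|\mathrm E(x_{j+1}\mid\text{past})|=(1-2\nu)|x_j|(3-x_j^2)/2\ge|x_j|.$$

The flips give $\mathrm{Var}(x_{j+1}\mid\text{past})\ge\nu/w$. Hence $x_j^2$ increases by at least $\nu/w$ per step in expectation. As $x_j^2\le1$, the expected time to reach $|x_j|\ge0.96$ is at most $1000w$ from any starting point.

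Applying Markov's inequality to $w$ consecutive blocks of $2000w$ steps, this level is reached except with probability $2^{-w}$. From then on the error fraction stays at most $1/50$, except with probability $Ce^{-cw}$ per step. Define the input bit as the majority of the last bundle. By sign symmetry, the input bits are independent and fair for every wiring.

*Gates.* Node $i$ of a new bundle applies the gate to the $i$-th nodes of the incoming bundles. Except with probability $e^{-cw}$, the error fraction is at most $2/50+1/100=1/20$. One restoring step follows.

*Outputs.* Apply $w$ further restoring steps to the bundle of output $U_\ell$, and call the result $\mathbf L_\ell$. Let $\mathbf E_\ell$ be the result of the same $w$ steps, with the same permutations and flips, started from the all-ones bundle. Since majority is an odd function, a run started from the error-free bundle would end in $U_\ell\mathbf E_\ell$.

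Compare this run with the actual one. A new node can differ between them only if one of its three inputs differs, and another of its inputs is in error in at least one run. While both error fractions are at most $1/50$, the expected proportion of differing nodes is thus multiplied by at most $6\cdot\frac{2}{50}<\frac12$ in each step. The probability that both runs keep this error bound and still differ after $w$ steps is at most $w2^{-w}$.

There are $O(Nw^2)$ steps in total, so (5) fails with probability at most $\xi$. Fix a wiring for which this bound holds. The $\mathbf E_\ell$ then depend on disjoint sets of flips, none of which affects the input bits. Every node has at most three parents and three children. ∎

**Lemma 8.** *For each $d$ there is $\lambda_0>0$ such that every DAG of degree at most $d$ carries a binary Bayesian network with conditional probabilities in $[1/4,3/4]$ that satisfies (B3) with $\lambda_0$.*

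*Proof.* Give each node $v$ a colour $\chi(v)\in\{0,\dots,d^2\}$, so that distinct nodes within distance two have different colours. Put $a_{uv}=2^{\chi(u)+\chi(v)}$ for each edge. For small $\tau>0$, define $\pm1$-valued variables by

$$\mathrm E(X_v\mid\text{parents})=\tau\sum_{u\in\mathrm{pa}(v)}a_{uv}X_u .$$

All $O(\cdot)$ terms below depend only on $d$. Write $X_W=\prod_{v\in W}X_v$. If $v$ is the last node of $W$ in a causal order, then
$$\mathrm EX_W=\tau\sum_{u\in\mathrm{pa}(v)}a_{uv}\,\mathrm EX_{W\triangle\{u,v\}}.$$
Iterate this identity three times. Up to $O(\tau^3)$, it expresses $\mathrm EX_W$ as the sum of $\tau^{|F|}\prod_{e\in F}a_e$ over the sets $F$ of at most two edges that have distinct heads and whose nodes of odd degree are exactly $W$.

Let $M=\mathbf S\cup\{u,v\}$ with $|\mathbf S|\le d$. Substitute into $P(x_M)=2^{-|M|}\sum_{W\subseteq M}x_W\mathrm EX_W$ and take logarithms. At second order, pairs of edges inside $M$ with distinct heads cancel. Two kinds of pair remain: those that meet at a non-collider outside $M$ and have their other ends in $M$, and those inside $M$ with a common head.

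Hence $\log P(x_M)$ has only pairwise terms up to $O(\tau^3)$. The conditional log odds ratio of $X_u$ and $X_v$ given $x_{\mathbf S}$ is

$$4\tau a_{uv}\mathbf 1(u,v\text{ adjacent})+4\tau^2\sum_z s_z\,a_{uz}a_{zv}+O(\tau^3).$$

The sum is over common neighbours $z$. Here $s_z=1$ for a non-collider outside $\mathbf S$, $s_z=-1$ for a collider in $\mathbf S$, and $s_z=0$ otherwise.

The products $a_{uz}a_{zv}$ are distinct powers of two, so the sum is a non-zero integer as soon as some $s_z\neq0$. For small fixed $\tau$, the log odds ratio therefore has absolute value at least $\tau^2$ in every case listed in (B3). By (4), all cell probabilities are bounded below, so the mutual information is bounded below as well. ∎

**Proof of Theorem 4.** Take a circuit with outputs $B=U_0$ and $\mathbf U=(U_1,\dots,U_k)$, where $B$ is fair and is a function of $\mathbf U$. The circuit and $w$ are chosen in Steps 4 and 5, in such a way that $\xi\to0$ and $CNw^3\le K^\gamma$.

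*Step 1: The networks.* Apply Lemma 7. By (5), some node $T'$ of $\mathbf L_0$ has an entry of $\mathbf E_0$ that equals $-1$ with probability at most $1/50+\xi$. Add the following nodes:

- a child $T$ of $T'$, which copies it with flip probability $\nu$;
- a fair root that is a parent of $T'$ only, and whose work bit $T'$ ignores;
- a node $Y$ with the conditional distribution given in Illustration 3;
- a chain $Y\to Y_1\to Y_2\to\cdots$ of copies with flip probability $\nu$, long enough to give $K$ nodes in total.

Let $\mathcal D_0$ be the DAG without the edge $T\to Y$, and $\mathcal D_1$ the DAG with it. Under both hypotheses, add independent tag bits distributed according to Lemma 8 applied to $\mathcal D_0$. This defines $P_0$ and $P_1$. From now on, $T$ and $Y$ in formulae denote work bits.

In $\mathcal D_0$ the chain is a separate component without colliders, so it is undirected in the CPDAG. In $\mathcal D_1$ the extra root forms a v-structure at $T'$. Meek's first rule then directs $T'\to T\to Y$ and the whole chain. The CPDAGs thus differ in at least $K-K^\gamma\ge K/2$ edges.

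*Step 2: Membership of $\mathcal B$.* Degrees are at most 6, and conditional probabilities are at least $\nu/4$. Conditional mutual information is the sum of the contributions of work bits and tag bits. The tags therefore give (B3) in all cases except the edge $T\to Y$ and the paths $T'\to T\to Y$ and $T\to Y\to Y_1$ in $\mathcal D_1$.

For these cases we use the work bits. Each of the three edges involved is a bridge of $\mathcal D_1$. Given any $\mathbf S$, consecutive nodes of $(T',T,Y,Y_1)$ outside $\mathbf S$ thus form a Markov chain, and conditioning does not change the odds ratio across an edge. By (4), the conditional covariance is at least $c\beta$ across $T\to Y$, and at least $c$ across the other two edges.

In a binary Markov chain, the covariance across two steps is the product of the two covariances divided by the middle variance. It is therefore at least $c\beta$ for both paths. Pinsker's inequality gives a mutual information of at least $c\beta^2$.

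Faithful parameters are dense among the multinomial parameters of a DAG (Meek, 1995b). After Step 3, we replace each $P_b$ by a faithful distribution within distance $\xi$, close enough that (B2) and (B3) hold with half these constants. This proves (i).

*Step 3: Ideal records.* Let $\mathbf A=(\mathbf L_1,\dots,\mathbf L_k)$. Let $\mathbf O_1$ consist of $\mathbf A$, $Y$ and the chain, and let $\mathbf O_2=\mathbf O_1\cup\{T\}$.

Define $D(\mathbf A)$ by taking the majority of the work bits in each bundle, and applying the function that maps $\mathbf U$ to $B$. Extend $D$ arbitrarily where this is undefined. Let $F$ be the entry of $\mathbf E_0$ at $T'$, multiplied by the flip at $T$. Then $F$ is independent of $(B,\mathbf U,\mathbf E_1,\dots,\mathbf E_k)$, and $\kappa=\mathrm EF\ge1/2$.

Use the mechanisms of Illustration 3, with $D(\mathbf A)$ in place of $B$ in (2). This gives (ii), and (3) holds exactly.

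On the event (5) we have $\mathbf L_\ell=U_\ell\mathbf E_\ell$, $T=BF$ and $D(\mathbf A)=B$. Making these substitutions in the incomplete records changes the distribution of a record by at most $\xi$. By the calculation in Illustration 3, the resulting *ideal record* can be generated as follows.

1. Draw a *label* from a distribution that does not depend on $b$. The label is either a complete record, or an incomplete pattern together with the observed work bits among $(T,Y)$.
2. If the pattern is incomplete, draw $B$ from a distribution depending on $b$ and the label. Then draw $\mathbf U$ from its conditional distribution given $B$.
3. Fill in $\mathbf L_\ell=U_\ell\mathbf E_\ell$, the chain and the tags. This uses independent randomness whose distribution does not depend on $b$.

After the perturbation in Step 2, an actual record is within $2\xi$ of an ideal one.

*Step 4: Part (a).* If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^u\to\{0,1\}^{3u}$ whose value at a uniform input cannot be distinguished from a uniform string, with non-negligible advantage, by circuits of polynomial size (Håstad et al., 1999).

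We use the commitment of Naor (1991). Since $2^{2u}<2^{3u}$, some string $\rho$ is not of the form $G(x)\oplus G(x')$. For uniform $x$ and fair $B$, let $\mathbf U$ be $G(x)$ if $B=1$ and $G(x)\oplus\rho$ otherwise, written in $\pm1$ notation. Then $\mathbf U$ determines $B$. Both conditional distributions of $\mathbf U$ are indistinguishable from uniform, and hence from each other.

The circuit has size polynomial in $u$. Take $w=2u+1$ and $u=\lfloor K^{\gamma'}\rfloor$, with $\gamma'>0$ small enough that $CNw^3\le K^\gamma$. Then $\xi$ is smaller than any inverse polynomial in $K$.

Suppose that a circuit of size $p(K)$ has advantage more than $1/p(K)$ on $n\le p(K)$ records. For large $K$, its advantage on ideal records is at least $1/(2p(K))$. Change the records from $b=0$ to $b=1$ one at a time. At some position the acceptance probability changes by at least $1/(2p(K)^2)$. By averaging, we may fix all other records, and also the label at that position. This label must be incomplete.

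The acceptance probability is now an affine function of $\Pr(B=1)$. It therefore differs by at least $1/(2p(K)^2)$ between $B=1$ and $B=-1$. Finally fix the randomness in item 3, again by averaging. We obtain a circuit of size polynomial in $u$ that distinguishes the two conditional distributions of $\mathbf U$ with inverse polynomial advantage. This is impossible for large $K$.

For the last assertion of (a), accept when the returned graph is at distance less than $K/4$ from the CPDAG of $P_0$. By (i), a successful procedure would give advantage at least $1/3$. Its random choices can be fixed by averaging.

*Step 5: Part (b).* Let $k=\lfloor K^{\gamma/5}\rfloor+1$. Take $U_1,\dots,U_k$ independent and fair, and $B=\prod_\ell U_\ell$. Let $w\in\{k,k+1\}$ be odd. Then $Nw^3=O(k^4)=o(K^\gamma)$.

A set $\mathbf S$ of fewer than $k$ variables misses some bundle $\mathbf L_\ell$ with $\ell\ge1$, and the other coordinates of $\mathbf U$ are jointly independent of $B$. The pattern and the observed part of $\mathbf S$ in an ideal record thus have the same distribution under both hypotheses. For actual records the distance is at most $4\xi\le\exp(-K^{\gamma/6})$ when $K$ is large. ∎

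## Appendix C: Recovery in polynomial time

Let $P^*$ denote the distribution of a complete record. The first lemma uses the energy increment argument of weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009). It does not need MAR.

**Lemma 9.** *Let $P\in\mathcal B$ and assume (1). From $O(\log K)$ records, one can compute in polynomial time a list of graphs that contains the true CPDAG with probability at least $0.99$.*

*Proof.* The ratio $f=P/P^*$ takes values in $[1-\varepsilon,(1-\varepsilon)^{-1}]$. For $\mathbf W\subseteq\mathbf V$, put $f_{\mathbf W}=\mathrm E^*(f\mid\mathbf W)$. Let $t$ be as in Lemma 6, and start with $\mathbf W=\emptyset$.

Suppose that $f_{\mathbf W}P^*$ and $P$ differ by more than $t/2$ on a set $\mathbf S$ of at most $d+2$ variables. Since $f_{\mathbf W\cup\mathbf S}P^*$ has the correct margin on $\mathbf S$, we have $\mathrm E^*|f_{\mathbf W\cup\mathbf S}-f_{\mathbf W}|>t$. Hence
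$$\mathrm E^*f_{\mathbf W\cup\mathbf S}^2-\mathrm E^*f_{\mathbf W}^2=\mathrm E^*(f_{\mathbf W\cup\mathbf S}-f_{\mathbf W})^2>t^2.$$
Add $\mathbf S$ to $\mathbf W$ and repeat. The process stops after at most $t^{-2}(1-\varepsilon)^{-2}$ rounds. Thus, for some $\mathbf W$ of bounded size, weighting by $f_{\mathbf W}$ makes all these margins correct to within $t/2$.

Enumerate all sets $\mathbf W$ of that size or less, and all functions of $\mathbf W$ with values in a sufficiently fine fixed grid in $[1-\varepsilon,(1-\varepsilon)^{-1}]$. For each, run PC on the normalised weighted tables of the complete records. For the right set and a grid function close to $f_{\mathbf W}$, Hoeffding's inequality makes all tables accurate to within $t$. Lemma 6 applies. ∎

For a DAG $\mathcal G$, let $\Delta(\mathcal G)$ be the minimum of $\mathrm{KL}(P\,\|\,Q)$ over all $Q$ that are Markov to $\mathcal G$.

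**Lemma 10.** *Let $P\in\mathcal B$, and let $\mathcal G$ have degree at most $d$ and $\Delta(\mathcal G)<\lambda$. Then the skeleton of $\mathcal G$ contains that of $\mathcal D$. If the skeletons are equal, the DAGs are Markov equivalent.*

*Proof.* In a causal order of $\mathcal G$,
$$\Delta(\mathcal G)=\sum_YI\{Y;\text{predecessors of }Y\mid\mathrm{pa}(Y,\mathcal G)\}.$$
If $X$ precedes $Y$ and is not adjacent to it in $\mathcal G$, it follows that $I\{X;Y\mid\mathrm{pa}(Y,\mathcal G)\}<\lambda$. By (B3), $X$ and $Y$ are not adjacent in $\mathcal D$.

If the skeletons agree, consider an unshielded path $X-Z-Y$ with $X$ preceding $Y$. The set $\mathrm{pa}(Y,\mathcal G)$ contains $Z$ exactly when $Z$ is a non-collider in $\mathcal G$. By (B3), it contains $Z$ exactly when $Z$ is a non-collider in $\mathcal D$. The v-structures therefore agree. ∎

**Proof of Theorem 5.** Compute the list of Lemma 9. In case (b), direct every undirected edge between different stages from the earlier stage to the later one.

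Extend each candidate to a DAG with the same skeleton and v-structures. This takes polynomial time, and succeeds whenever an extension exists (Dor and Tarsi, 1992). Discard candidates that have no extension or have degree above $d$. In case (b), also discard those with an edge into an earlier stage. A DAG equivalent to $\mathcal D$ remains.

Put $\mu=1-\varepsilon$. We construct scores $\hat\sigma(\mathcal G)$ such that, for a number $\sigma^*$ not depending on $\mathcal G$,

$$\hat\sigma(\mathcal G)\le\sigma^*-\mu\Delta(\mathcal G)+\frac{\mu\lambda}{10}\ \text{ for all }\mathcal G,\qquad \hat\sigma(\mathcal G)\ge\sigma^*-\frac{\mu\lambda}{10}\ \text{ if }\mathcal G\text{ is equivalent to }\mathcal D. \tag{6}$$

Retain the candidates within $\mu\lambda/2$ of the highest score, and return the CPDAG of one with the fewest edges. By (6), a DAG equivalent to $\mathcal D$ is retained, and every retained DAG has $\Delta<\lambda$. Lemma 10 shows that the output is correct.

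It remains to construct the scores. Let $\zeta=c/K$ for a sufficiently small constant $c$. With $O(K^4\log K)$ records and probability at least $0.99$, all empirical tables of bounded dimension used below are within $c\zeta^2$ of their population values. We work on this event.

*Case (a).* Let $\mathbf H=\mathbf V\setminus\mathbf O_1$. Under MAR, the probability of a complete record depends only on $\mathbf v_{\mathbf O_1}$. Hence

$$P^*(v_h\mid\mathbf v_{-h})=P(v_h\mid\mathbf v_{-h})\quad\text{for all }h\in\mathbf H.$$

For each $h\in\mathbf H$, choose a set $\mathbf M$ of at most $d^2$ other variables that minimises the empirical conditional entropy of $h$ among the complete records. Let $\hat p_h(\mathbf v)$ be the empirical conditional probability of $v_h$ given $\mathbf v_{\mathbf M}$ in these records.

Under $P^*$, the excess of the conditional entropy given $\mathbf M$ over that given all other variables is
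$$\mathrm E^*\,\mathrm{KL}\{P(\cdot\mid\mathbf V_{-h})\,\|\,P^*(\cdot\mid\mathbf V_{\mathbf M})\}.$$
This vanishes for the Markov blanket of $h$, which has at most $d^2$ members. It is therefore $O(c\zeta^2)$ for the chosen set. The integrand depends on at most $2d^2$ variables, and by (1) and (4) each of their configurations has probability bounded below. Pinsker's inequality and (4) now give

$$|\log\hat p_h(\mathbf v)-\log P(v_h\mid\mathbf v_{-h})|\le\zeta\quad\text{for all }h\in\mathbf H\text{ and all }\mathbf v. \tag{7}$$

Let $\Pi$ be a grid of $O(\zeta^{-q})$ probability vectors with entries at least $\eta_1/2$. Choose it so that every probability vector with entries at least $\eta_1$ is within $\zeta$ of a grid point, entrywise on the log scale.

For a candidate $\mathcal G$, introduce unknowns $\theta_Y(y\mid\mathbf z)$ for every node $Y$, category $y$ and parent configuration $\mathbf z$. Put $\ell_\theta(\mathbf v)=\sum_Y\theta_Y(v_Y\mid\mathbf v_{\mathrm{pa}(Y,\mathcal G)})$, and impose two sets of constraints:

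1. Each vector $\theta_Y(\cdot\mid\mathbf z)$ is a convex combination of the vectors $\log p$, $p\in\Pi$.
2. Whenever $\mathbf v$ and $\mathbf v'$ differ only in one coordinate $h\in\mathbf H$,
$$\left|\ell_\theta(\mathbf v)-\ell_\theta(\mathbf v')-\log\frac{\hat p_h(\mathbf v)}{\hat p_h(\mathbf v')}\right|\le(2d+5)\zeta .$$

Each constraint of the second kind involves boundedly many coordinates of $\mathbf v$, so only polynomially many are distinct.

Let $\mathbf v^\circ$ be $\mathbf v$ with every variable in $\mathbf H$ set to one fixed category. This is known for every record. Define $\hat\sigma(\mathcal G)$ as the maximum, subject to the constraints, of the mean of $\ell_\theta(\mathbf V^\circ)$ over all records. Put $\hat\sigma(\mathcal G)=-\infty$ if the constraints are infeasible. This is a linear programme of polynomial size. Rounding its coefficients to precision $c\zeta$ affects only the constants below.

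Put $\sigma^*=\mathrm E\log P(\mathbf V^\circ)$. For feasible $\theta$, pass from $\mathbf v$ to $\mathbf v^\circ$ one coordinate at a time, as in the identity of Brook (1964). By (7) and the second set of constraints,

$$\ell_\theta(\mathbf v^\circ)-\log P(\mathbf v^\circ)=\ell_\theta(\mathbf v)-\log P(\mathbf v)+O(K\zeta)\quad\text{uniformly in }\mathbf v.$$

By the first set of constraints and Jensen's inequality, $\sum_y\exp\theta_Y(y\mid\mathbf z)\le1$. Thus $\ell_\theta\le\log Q$ for some distribution $Q$ that is Markov to $\mathcal G$. Taking expectations under $P$ gives

$$\mathrm E\,\ell_\theta(\mathbf V^\circ)\le\sigma^*-\Delta(\mathcal G)+O(K\zeta).$$

Sample means differ from these expectations by $O(K\zeta^2)$, uniformly in $\theta$. This gives the first part of (6).

If $\mathcal G$ is equivalent to $\mathcal D$, round the true conditional probabilities to $\Pi$, which (4) permits. The resulting $\theta$ is feasible, because at most $d+1$ terms of $\ell_\theta$ involve any given $h$ and (7) holds. Its objective value is at least $\sigma^*-O(K\zeta)$. This gives the second part of (6).

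*Case (b).* Put $\mathbf O_0=\emptyset$ and $\mathbf O_{J+1}=\mathbf V$, and let $R_j$ indicate that $\mathbf O_j$ is observed. Under MAR,
$$\Pr(R_j=1\mid\mathbf v)=1-\sum_{1\le i<j}g(\mathbf O_i\mid\mathbf v).$$
This depends only on $\mathbf v_{\mathbf O_{j-1}}$, and is at least $\mu$. Define

$$\sigma(Q)=\sum_{j=1}^{J+1}\mathrm E\{R_j\log Q(\mathbf V_{\mathbf O_j}\mid\mathbf V_{\mathbf O_{j-1}})\},\qquad\sigma^*=\sigma(P).$$

Conditioning on $\mathbf V_{\mathbf O_{j-1}}$ in the $j$-th term and using the chain rule gives $\sigma^*-\sigma(Q)\ge\mu\,\mathrm{KL}(P\,\|\,Q)$.

In a remaining candidate $\mathcal G$, no edge points to an earlier stage. The maximum of $\sigma(Q)$ over all $Q$ Markov to $\mathcal G$ is therefore a sum of $K$ terms. The term for a node $Y$ is minus the probability that $Y$ is observed, times the conditional entropy of $Y$ given its parents among the records in which $Y$ is observed. Replacing these terms by their empirical versions causes an error of $O(K\zeta^2)$, which gives (6). ∎
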